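# How Far Can Counterfactual Memorization Guide Data Selection? Worst-Case Round Bounds in a Linear Attention Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual memorization (CF-Mem) has been proposed as a score for selecting training data with low verbatim memorization (VB-Mem). We determine how well this can work in the $d$-dimensional linear attention model behind the proposal. A selector keeps a fixed fraction, at most one half, of a large worst-case pool. It learns about the pool only through $T$ rounds of finite-precision scores computed on large subsets, and we compare its mean VB-Mem with that of the best subset.

With one round, the optimal ratio is $\Theta(\sqrt d)$. With any fixed number $T$ of rounds, it is $\Theta(d^{1/(T+1)})$ if the budget must be filled. If a fixed small share of the budget may go unused, the ratio falls to $\Theta(d^{1/2^T})$, and $\log_2\log_2 d\pm O(1)$ rounds are necessary and sufficient for a constant ratio. One formula covers all intermediate amounts of slack, up to factors polynomial in $T$. The lower bounds allow exponentially many scored subsets per round. For suitable isotropic noise and long contexts, they also extend to generalization: with too few rounds, the selected model is at chance level although another subset gives vanishing error.

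## 1 Introduction

Language models can reproduce their training text, and choosing the training data more carefully is one way to limit this. Anonymous (2027) recently gave a theoretical basis for such a choice. In a linear attention model of in-context learning (ICL), the *counterfactual memorization* (CF-Mem) of a sample is a decreasing affine function of its *verbatim memorization* (VB-Mem). They therefore score the pool once and favor samples with high CF-Mem. Their analysis does not say how close the selected set comes to the best one, or how much a better rule could gain.

The difficulty is that a score describes a sample's relation to the *current* training set. A harmless sample can look redundant because it resembles a cluster that is about to be deleted. A redundant sample can receive the same score from neighbors that will be kept. Recomputing the scores after pruning separates these two cases, but the ambiguity can return at a finer scale. Each recomputation requires a new batch of training runs, so we ask what a given number of rounds can achieve.

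We answer this question in the same model, for large worst-case pools and a constant budget fraction. Our lower bound covers every randomized selector that sees only finite-precision scores of large subsets. With $T$ rounds and a budget that must be filled, the mean VB-Mem of its output can exceed the optimum by a factor $\Omega(d^{1/(T+1)}/T^3)$. Even if a quarter of the budget may go unused, a factor $\Omega(d^{1/2^T})$ remains. For rules that score the full pool once, the resulting $\Omega(\sqrt d)$ bound holds with exact scores. For suitable noise and context length, the same construction separates vanishing test error from chance-level error.

We then give a selector that matches the VB-Mem bounds up to factors polynomial in $T$, and up to constants when $T$ or the positive slack is fixed. It prunes repeatedly by CF-Mem and refills the budget at random from the pruned samples. The two bounds together show that a constant slack reduces the required number of rounds almost exponentially.

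## 2 Related Work

**Memorization in LLMs.** CF-Mem was defined for language models by Zhang et al. (2023), and verbatim extraction was demonstrated by Carlini et al. (2021). Che et al. (2026) show that, in general, neither quantity controls the other. We work in the model of Anonymous (2027), where the two determine each other exactly. Our obstruction therefore persists when CF-Mem is a perfect indicator of current VB-Mem.

**Score-based data selection.** Ayed & Hayou (2023) prove that pruning by a fixed score can be inconsistent. Chi et al. (2026) give curvature-dependent guarantees for ranking once by data values, and Inane et al. (2026) prove statistical limits on finding the best subset. Hu et al. (2024) show that one-pass influence ranking can fail and that rescoring can repair it, with a proof for subsets of size two. The closest algorithm is FrameSense (Ranieri et al., 2014), which reduces the frame potential, essentially our objective, by deleting one vector at a time. Its stated guarantee includes $1/e$ times the potential of the whole pool, which is a factor $\Theta(d)$ in the worst case. To our knowledge, no trade-off between rescoring rounds and approximation ratio was known for this objective.

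**Adaptive complexity.** Our lower bound borrows the hidden layers of Nemirovski (1994) and Balkanski & Singer (2018), and the tolerance model of Kearns (1998). Repeated square-root reductions also appear in parallel graph algorithms (Ghaffari et al., 2018). Our contributions are a chain of exactly balanced scores that unit vectors in $\mathbb R^d$ can realize, and a matching exchange argument that identifies the role of slack.

## 3 Preliminaries

**ICL linear classification.** We use the model of Anonymous (2027). A pool consists of unit task vectors $w_1,\dots,w_B\in\mathbb R^d$, with $d\ge4$. A prompt for task $w$ has $N$ labeled points and one query, each of the form $yw+\xi$ with $y=\pm1$ and $\xi\sim\mathcal N(0,\Lambda)$. By their Lemma 4.1, training on $A\subseteq[B]$ with regularization $\lambda>0$ gives

$$\theta_A=\frac1{\lambda|A|}\sum_{i\in A}(w_i+\bar\xi_i)(w_i+\xi_i)^\top,$$

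where $\bar\xi_i\sim\mathcal N(0,\Lambda/N)$ and $\xi_i\sim\mathcal N(0,\Lambda)$ are independent. The risk is $\mathcal R(\theta)=\mathbb P[(w+\bar\xi)^\top\theta(w+\xi)\le0]$, for a uniform unit vector $w$ and fresh noise.

**Memorization scores.** For $x\in\mathbb R_{\ge0}^B$, let $\Phi(x)=\sum_ix_iw_iw_i^\top$. We identify sets with their indicator vectors, write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put

$$M_A=\Phi(A)/|A|,\qquad s_i(A)=w_i^\top M_Aw_i\in[0,1].$$

For $i\in A$ and $n=|A|\ge2$, Theorems 4.2 and 4.3 of Anonymous (2027) can be written as

$$\mathrm{Mem}_{\rm CF}(i,A)=\frac1{\lambda2^{n-1}}+\frac{2^n-n-1}{\lambda(n-1)2^{n-1}}\big(1-s_i(A)\big),\qquad \mathrm{Mem}_{\rm VB}(i,A)=\frac1\lambda\Big(s_i(A)+\frac{c_\xi-1}n\Big),$$

where $c_\xi=(1+\operatorname{tr}\Lambda/N)(1+\operatorname{tr}\Lambda)$. Observing either quantity is thus equivalent to observing the *score* $s_i(A)$. The mean VB-Mem of a training set is

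$$\mathrm{VB}(A)=\frac1\lambda\Big(\|M_A\|^2+\frac{c_\xi-1}{|A|}\Big).\tag{1}$$

Since $\|\Phi(x)\|^2=\sum_{i,l}x_ix_l(w_i^\top w_l)^2$ and $\operatorname{tr}\Phi(A)=|A|$, we have

$$\|\Phi(x)\|\le\|\Phi(x')\|\ \text{ for }0\le x\le x',\qquad \max\Big\{\frac{|A|}{\sqrt d},\sqrt{|A|}\Big\}\le\|\Phi(A)\|\le|A|.\tag{2}$$

## 4 Theoretical Limits of CF-Mem-Guided Selection

We first define the class of selectors. We then state the lower bound for VB-Mem and extend it to generalization.

### 4.1 Selecting from Scores

All prompts have the same length, so a token budget is a sample budget. Fix a rational $R\in(0,1/2]$, let $k=RB$ be an integer, and set $\mathrm{OPT}=\min_{|A|=k}\mathrm{VB}(A)$. Throughout, $c$ and $C$ denote positive constants that depend only on $R$.

**Definition 1 ($T$-round selector).** *In each of $T$ rounds, the selector submits a batch of subsets of $[B]$. Each subset has size at least $n_0$, and there are at most $Q$ subsets in total. For each submitted $A$ and every $i\in[B]$, it receives a number within $\tau$ of $s_i(A)$. It has no other access to the pool. It then outputs a set $\hat A$ with $|\hat A|\ge(1-\varepsilon)k$, where $\varepsilon\in[0,1/4]$ is the slack.*

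The selector may be randomized and computationally unbounded. Its *ratio* is the supremum of $\mathbb E\,\mathrm{VB}(\hat A)/\mathrm{OPT}$ over pools and valid answers.

Some restriction on the queries is needed for a lower bound. Exact scores of all pairs reveal every $(w_i^\top w_l)^2$, and convex optimization followed by Lemma A.2 then gives ratio at most $2$. It is also necessary to allow redundant pools. For independent uniform tasks, a random $k$-subset already has $\mathbb E\|M_A\|^2\le1/d+1/k$.

### 4.2 A Lower Bound on Verbatim Memorization

For $0\le j<T$, define

$$\rho_{T,j}=\Big(\frac d{\varepsilon^{2^{j+1}-2}}\Big)^{\frac1{2^j(T+1-j)}},\qquad \rho_T(d,\varepsilon)=\min_{0\le j<T}\rho_{T,j}.\tag{3}$$

At the two ends, $\rho_{T,0}=d^{1/(T+1)}$ and $\rho_{T,T-1}\le d^{1/2^T}/\varepsilon$. When $\varepsilon=0$, only $j=0$ is used.

Let $\bar d$ be the least power of two with $\bar d\ge d$. We call $B$ *admissible* if $\bar d$ divides both $B$ and $k$, and $k\ge\max\{4d^3,c_\xi d\}$. Our main result is the following (see Appendix A.2 for the proof).

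**Theorem 4.1 (Lower bound).** *Let $B$ be admissible and $T\ge1$. For every $T$-round selector, there are a pool and valid answers such that, with probability at least $1-\delta$,*

$$\mathrm{VB}(\hat A)\ \ge\ c\,\max\Big\{\frac{\rho_T(d,\varepsilon)}{T^3},\ d^{1/2^T}\Big\}\,\mathrm{OPT},\qquad \delta=4d^2Qe^{-2\tau^2n_0}+e^{-d}.$$

*The conclusion also holds for two kinds of non-adversarial answers.*

*(a) Exact scores, with $\delta=e^{-d}$, provided no submitted subset separates two samples whose scores have been identical so far. This includes every rule that scores the full pool once. The output set is unrestricted.*

*(b) Scores rounded to a grid of spacing $\tau$, with a fresh uniform offset for each subset. Here $\delta=d^2Q/(\tau\sqrt{n_0})+e^{-d}$.*

**Idea of the construction.** The pool contains a harmless group of mass $\mu$ and redundant groups $G_0,\dots,G_T$. Group $G_g$ has mass $m_g$ and a shared feature of strength $a_g$, which raises its scores. The harmless samples overlap slightly more with $G_{g+1}$ than the samples of $G_g$ do, and this raises their scores by the same amount. Each round therefore exposes only one more group. After $T$ rounds, $G_0$ still cannot be told from the harmless group.

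Writing $u_g=m_ga_g/\mu$, this balance requires $u_{g+1}\gtrsim u_ga_g$. To force ratio $r^2$, we need $a_g\gtrsim r$. Since $m_g\le1$ and $\mu$ must exceed the slack, we also need $a_g\gtrsim\varepsilon u_g$. Formula (3) comes from letting the recursion

$$u_0=r,\qquad u_{g+1}=u_g\max\{r,\varepsilon u_g\}\tag{4}$$

reach $\sqrt d$, the limit set by the dimension, in $T$ steps. Without slack each step multiplies by $r$, whereas with constant slack each step squares.

### 4.3 Connecting Selection with Generalization

The redundant groups also distort the learned parameter, which causes misclassification (see Appendix A.3 for the proof).

**Theorem 4.2 (Separation in test error).** *In any of the settings of Theorem 4.1, suppose that $\Lambda=\sigma^2I$ with $0<\sigma\le1$, and that $N\ge d$. For every $T$-round selector, there are a pool, answers of the stated kind, and a $k$-subset $S^\circ$ such that, with probability at least $1-\delta$,*

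$$\mathbb E\,\mathcal R(\theta_{S^\circ})\le C\sigma^2,\qquad \mathbb E\,\mathcal R(\theta_{\hat A})\ge\frac12-C\big(\sigma^2d^{1/2^T}\big)^{-1/4}.$$

*The expectations are over fresh training prompts.*

If $\log_2\log_2d-T\to\infty$, take $\sigma^2=(d^{1/2^T})^{-1/5}$. The first bound then tends to $0$ and the second to $1/2$.

## 5 Near-Optimal Training Data Selection

### 5.1 Implications of the Lower Bound

***First, tuning a one-shot rule has limited value.*** A rule that keeps every sample with probability at least $p$ has ratio $\Omega(p^2d)$ for admissible $B$. To see this, take $k$ vectors with second moment $I/d$ and $B-k$ copies of one vector, so that $\mathbb E\|M_{\hat A}\|^2\ge p^2(1-R)^2$. This applies to random selection, and to the rule of Anonymous (2027) whenever its lowest retention rate is bounded away from zero. By Theorem 4.1(a), no change of bins or schedule can bring the ratio below $c\sqrt d$.

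***Second, parallel scoring does not replace sequential scoring.*** With $\tau=1/d$ and $n_0=k/2$, the failure probability in Theorem 4.1 is exponentially small even for $Q=e^d$. Beating the one-round bound therefore requires scoring again after seeing earlier results.

### 5.2 CF-Mem-Guided Pruning with Refill

Our selector shrinks the pool through nested subsets, keeping the samples with the highest current CF-Mem. Each cut may lose some samples of an optimal set. The slack absorbs the losses of the first $j$ rounds. Later losses are replaced by a sparse random sample of the intermediate sets.

**Pruning schedule.** Fix $0\le j<T$, and let $a=\max\{2,\sqrt{\rho_{T,j}}\}$, $K=48/R$ and $k'=\lceil(1-\varepsilon)k\rceil$. Define

$$y_t=\begin{cases}K\,2^{j-t}\varepsilon^{-1}\big(\varepsilon a^{T+1-j}\big)^{2^{j-t}},&0\le t<j,\\ K\,a^{T+1-t},&j\le t\le T,\end{cases}\qquad q_t=\frac{6y_{t-1}}{y_t^2}.\tag{5}$$

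---

**Algorithm 1** CF-Mem-Guided Pruning with Refill

For each guess $\omega\in\{2^lk/\sqrt d:\ 0\le l\le\lceil\log_2\sqrt d\rceil\}$, in parallel:

1. Set $A_0=[B]$.
2. For $t=1,\dots,T$:
   - Obtain scores $\hat s_i$ for $A_{t-1}$, and put $f_i=|A_{t-1}|(\hat s_i+\tau)$.
   - Sort $A_{t-1}$ by increasing $f_i$, that is, by decreasing CF-Mem.
   - Let $A_t$ be the longest prefix with $\sum_{i\in A_t}f_i\le(\omega y_t)^2$. Discard the guess if $|A_t|<k/2$.
3. Set $x_i=1$ for $i\in A_T$, and $x_i=\sum_{t>j:\,i\in A_t}q_t$ otherwise. Discard the guess if $\sum_ix_i<k'$.

Take the smallest surviving guess and scale its $x$ down to total $k'$. Return a random $k'$-subset with these marginals, using Lemma A.2.

---

The algorithm has the following guarantee (see Appendix A.4 for the proof).

**Theorem 5.1 (Upper bound).** *Let $\tau\le1/d$. On every pool, Algorithm 1 uses $T$ rounds of $O(\log d)$ subsets, each of size at least $k/2$, and*

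$$\mathbb E\,\mathrm{VB}(\hat A)\le C(T-j)^2\rho_{T,j}\,\mathrm{OPT}.$$

*In particular, the best choice of $j$ gives ratio at most $C\min\{T^2\rho_T(d,\varepsilon),\ d^{1/2^T}/\varepsilon\}$.*

Theorems 4.1 and 5.1 together give the following rates.

**Corollary 5.2 (Optimal trade-offs).** *Let $B$ be admissible, $\tau=1/d$, $n_0=k/2$ and $Q=e^d$, and let $d$ be large.*

1. *For $\varepsilon=0$ and fixed $T$, the optimal ratio is $\Theta(d^{1/(T+1)})$.*
2. *For $\varepsilon=0$, reaching ratio $(\log d)^3$ takes $\Theta(\log d/\log\log d)$ rounds.*
3. *For fixed $\varepsilon\in(0,1/4]$, the optimal ratio is $\Theta(d^{1/2^T})$, uniformly in $T$. Reaching any sufficiently large constant ratio takes $\log_2\log_2d\pm O(1)$ rounds.*

**Scope.** These results concern mean VB-Mem in the linear model, and we make no empirical claim about LLMs. A gap polynomial in $T$ remains when $\varepsilon\to0$ and $T\to\infty$ together. We have not proved a lower bound for exact scores on arbitrary large subsets.

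## AI Use Statement

This paper, including its proofs, was written by an AI system.

## A Proofs

### A.1 Technical Lemmas

**Lemma A.1 (Hoeffding, 1963).** *Let $Y$ be the average of $n$ values in $[0,1]$, obtained by drawing fixed numbers of items without replacement, independently from several finite populations. Then $\mathbb Ee^{u(Y-\mathbb EY)}\le e^{u^2/(8n)}$ for all real $u$. Hence $\operatorname{Var}Y\le1/(4n)$, and each one-sided deviation by $t$ has probability at most $e^{-2nt^2}$.*

Hoeffding treats one population. The moment generating functions of independent populations multiply.

**Lemma A.2 (Srinivasan, 2001).** *If $x\in[0,1]^B$ has integer sum $k'$, there is an efficiently samplable random $k'$-subset $A$ with $\mathbb P(i\in A)=x_i$ and $\mathbb P(i,l\in A)\le x_ix_l$ for $i\ne l$.*

For this random set, $\mathbb E\|\Phi(A)\|^2\le\|\Phi(x)\|^2+k'$.

**Lemma A.3 (Realization by unit vectors).** *To each $\alpha\in\mathbb R_{\ge0}^{d-1}$ with $\|\alpha\|_1\le1/4$, one can assign a probability vector $\phi_\alpha\in\mathbb R^d$ and a block of $\bar d$ unit vectors such that:*

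1. *$\langle\phi_\alpha,\phi_{\alpha'}\rangle=1/d+\langle\alpha,\alpha'\rangle$, and $\phi_\alpha(l)\ge1/(2d)+\alpha_l$ for all $l$, where $\alpha_d=0$.*
2. *Each $w$ in the block has $w(l)^2=\phi_\alpha(l)$ for all $l$, and the block average of $ww^\top$ is $\operatorname{diag}\phi_\alpha$.*

*Proof.* The reflection exchanging $e_d$ and $\mathbf 1/\sqrt d$ sends $e_l$, for $l<d$, to

$$v_l=e_l+\frac{e_d}{\sqrt d-1}-\frac{\mathbf 1}{d-\sqrt d}.$$

These vectors are orthonormal and orthogonal to $\mathbf 1$. Set $\phi_\alpha=\mathbf 1/d+\sum_l\alpha_lv_l$. Part 1 follows, using $d-\sqrt d\ge d/2$.

For part 2, take $d$ columns of a Hadamard matrix of order $\bar d$, and multiply each row coordinatewise by $\sqrt{\phi_\alpha}$. The off-diagonal averages vanish because the columns are orthogonal. □

**Lemma A.4 (Balanced chain).** *Let $m_0,\dots,m_T>0$ and $a_0,\dots,a_T\ge1$ satisfy*

$$\sum_{g=0}^{T-1}\frac{m_ga_g^2}{m_{g+1}a_{g+1}}\le\frac12.\tag{6}$$

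*Put $m_{-1}=m_0$ and $a_{-1}=0$. There are $b_1,\dots,b_T\ge0$ with $\sum_lb_l\le1$ such that the vectors*

$$\beta_g=a_ge_g+\sum_{l=g+2}^Tb_le_l\qquad(-1\le g\le T)$$

*have the following properties for each $1\le j\le T$:*

1. *$\langle\beta_g,\beta_j\rangle$ is the same for all $-1\le g\le j-2$.*
2. *$\langle\beta_g,\sum_{h=-1}^jm_h\beta_h\rangle$ is the same for all $-1\le g\le j-1$.*

*Proof.* The inner product in part 1 is $b_ja_j+\sum_{l\ge j+2}b_l^2$, for any choice of $b$.

For part 2, put $\bar m_l=\sum_{h=-1}^lm_h$, with $\bar m_{-2}=0$ and $b_0=0$. For $0\le l\le j$, coordinate $l$ of $\sum_{h\le j}m_h\beta_h$ equals

$$z_l=m_la_l+b_l\bar m_{l-2},$$

which does not depend on $j$. Also, $\beta_g-\beta_{g-1}=a_ge_g-a_{g-1}e_{g-1}-b_{g+1}e_{g+1}$. It therefore suffices to solve

$$b_{g+1}\big(m_{g+1}a_{g+1}+b_{g+1}\bar m_{g-1}\big)=a_gz_g-a_{g-1}z_{g-1}\qquad(0\le g<T),\tag{7}$$

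where the last term is zero for $g=0$.

Let $\gamma_{g+1}=2m_ga_g^2/(m_{g+1}a_{g+1})$, so that $\sum_l\gamma_l\le1$. In particular, $m_{g+1}a_{g+1}\ge2m_ga_g^2\ge2m_ga_g$. Summing a geometric series gives $\bar m_{l-2}\le m_la_l$.

Suppose $b_l\in[0,\gamma_l]$ has been chosen for $1\le l\le g$. Then $m_la_l\le z_l\le2m_la_l$ for $0\le l\le g$. The right side of (7) is thus at most $2m_ga_g^2$ and at least $m_ga_g^2-2m_{g-1}a_{g-1}^2\ge0$. The left side is zero at $b_{g+1}=0$ and at least $2m_ga_g^2$ at $b_{g+1}=\gamma_{g+1}$. By continuity, (7) has a solution in $[0,\gamma_{g+1}]$. □

### A.2 Proof of Theorem 4.1

**Step 1: Constructing the pool.** Assume $d\ge\max\{400,T+4\}$. Take parameters as in Lemma A.4, write $\mu=m_0$, and assume that each $m_gB$ is a multiple of $\bar d$ and that

$$\tfrac32\varepsilon R\le\mu\le R,\qquad\sum_{g=0}^Tm_g\le\tfrac12,\qquad a_g\le\frac{\mu\sqrt d}8,\qquad\mu B\ge144d.\tag{8}$$

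Step 4 supplies such parameters. The pool has the following groups.

- For $-1\le g\le T$, group $G_g$ has size $m_gB$ and vector $\beta_g$ from Lemma A.4.
- Group $G_{\rm free}$ has size $(R-\mu)B$ and vector $\beta=0$.
- Group $G_{T+1}$ contains the remaining samples and has vector $\beta=a_{T+1}e_{T+1}$, where $a_{T+1}:=a_0$.

Identify coordinates $0,\dots,T+1$ with distinct coordinates of $\mathbb R^{d-1}$. Fill each group with copies of the block of Lemma A.3 for $\alpha=\beta/(\mu\sqrt d)$. This is allowed because $\|\beta\|_1\le\max_ga_g+1\le\mu\sqrt d/4$. Write $\phi_g$ for the probability vector of group $g$. The pool has at most $(T+4)\bar d\le2d^2$ distinct vectors. Order it uniformly at random, and regard the groups as random index sets.

The set $S^\circ=G_{\rm free}\cup G_{-1}$ has size $k$ and satisfies

$$M_{S^\circ}\succeq\frac I{2d},\qquad\|M_{S^\circ}\|^2=\frac1d+\frac{\|\beta_{-1}\|^2}{R^2d}\le\frac2{R^2d}.\tag{9}$$

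Since $k\ge c_\xi d$, this gives $\mathrm{OPT}\le3/(\lambda R^2d)$.

**Step 2: Each round exposes one group.** In round $t$, let $j=T+1-t$ and $U_j=G_{-1}\cup\dots\cup G_j$. Call the other groups *exposed*. Let $\mathcal F_t$ be generated by the selector's coins and the index sets of the exposed groups. For a query $A$ in this round, define

$$\bar M_A=\frac1{|A|}\operatorname{diag}\Big(\sum_{h\text{ exposed}}|A\cap G_h|\,\phi_h+|A\cap U_j|\,\frac{\sum_{h\le j}m_h\phi_h}{\sum_{h\le j}m_h}\Big).$$

Consider the *ideal interaction*, in which the answer for sample $i$ is $w_i^\top\bar M_Aw_i$.

By Lemma A.3, this answer depends on $i$ only through its group. It is also constant on $U_{j-1}$. Indeed, Lemma A.4(1) handles the exposed groups $G_{j+1},\dots,G_T$, and Lemma A.4(2) handles the last term. The $\beta$-vectors of $G_{\rm free}$ and $G_{T+1}$ are orthogonal to all the others. So if the queries of round $t$ are $\mathcal F_t$-measurable, their answers are $\mathcal F_{t+1}$-measurable. By induction this holds in every round, and the output is $\mathcal F_{T+1}$-measurable.

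Conditionally on $\mathcal F_t$, the vectors are arranged uniformly and independently within $U_j$ and within each exposed group. Hence $\mathbb E[M_A\mid\mathcal F_t]=\bar M_A$. For each fixed vector $w$ occurring in the pool, Lemma A.1 applies to $\Delta=w^\top(M_A-\bar M_A)w$ and gives

$$\mathbb P(|\Delta|>\tau\mid\mathcal F_t)\le2e^{-2\tau^2n_0},\qquad\mathbb E[\,|\Delta|\mid\mathcal F_t]\le\frac1{2\sqrt{n_0}}.$$

Let the actual answer be the ideal one when that is valid, and the true score otherwise. By a union bound, the two interactions agree except with probability $4d^2Qe^{-2\tau^2n_0}$.

In case (a), induction shows that each query is a union of some exposed groups and possibly $U_j$. Then $M_A=\bar M_A$, so the ideal answers are exact.

In case (b), round the ideal answers with the same offsets, and add the offsets of earlier rounds to $\mathcal F_t$. Two numbers at distance $|\Delta|$ are rounded differently with probability at most $|\Delta|/\tau$. The interactions therefore agree except with probability $d^2Q/(\tau\sqrt{n_0})$.

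**Step 3: The output contains redundant samples.** By (8), the output has at least $(\mu-\varepsilon R)B\ge\mu B/3$ samples outside $G_{\rm free}$. Given $\mathcal F_{T+1}$, the set $G_0$ is a uniformly random half of $U_0$, which has size $2\mu B$. In the ideal interaction, Lemma A.1 thus gives

$$|\hat A\cap G_0|\ge\tfrac12|\hat A\cap U_0|-\frac{\mu B}{12},$$

except with probability $e^{-\mu B/144}\le e^{-d}$. Writing $\pi_g=|\hat A\cap G_g|/B$, we obtain

$$\sum_{g=0}^{T+1}\pi_g\ge\frac\mu{12}\tag{10}$$

with probability at least $1-\delta$ in the actual interaction. By averaging, the same is true for some fixed ordering of the pool.

By Lemma A.3, the diagonal entry of $M_{\hat A}$ at coordinate $g$ is at least $\pi_ga_g/(\mu\sqrt d)$. Combining this with (10), and using Cauchy–Schwarz for the first bound, gives

$$\|M_{\hat A}\|^2\ge\frac1{144d\sum_{g=0}^{T+1}a_g^{-2}},\qquad\|M_{\hat A}\|_{\rm op}\ge\frac1{12\sqrt d\sum_{g=0}^{T+1}a_g^{-1}}.\tag{11}$$

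In particular, $\mathrm{VB}(\hat A)/\mathrm{OPT}\ge R^2/\big(432\sum_{g=0}^{T+1}a_g^{-2}\big)$.

**Step 4: Choosing the parameters.** It suffices to find real parameters for which the sum in (6) is at most $1/4$ and

$$2\varepsilon R\le m_0\le R,\qquad\sum_{g=0}^Tm_g\le\tfrac12,\qquad1\le a_g\le\frac{m_0\sqrt d}{10},\qquad m_g\ge\frac R{\sqrt d}.\tag{12}$$

Indeed, then $m_gB\ge k/\sqrt d\ge4d^{5/2}$. Rounding $m_gB$ down to a multiple of $\bar d$ loses at most a tenth of it, and (6) and (8) hold afterwards.

*The bound $d^{1/2^T}$.* Let $\zeta=(R\sqrt d)^{1/2^T}$, and suppose $\zeta\ge32$. Then $d\ge\max\{400,T+4\}$ and $\sqrt d\ge2^{T+1}$. Set

$$m_g=R\,2^{-g-1},\qquad a_g=2^{-g-5}\zeta^{2^g}\qquad(0\le g\le T).$$

We have $a_0\ge1$ and $a_{g+1}=2^{g+4}a_g^2\ge16a_g$ for $g<T$. Term $g$ of (6) equals $2^{-g-3}$, and $a_T\le m_0\sqrt d/32$. So all the requirements hold. Moreover,

$$\sum_{g=0}^{T+1}a_g^{-1}\le\frac3{a_0},\qquad\sum_{g=0}^{T+1}a_g^{-2}\le\frac3{a_0^2},\qquad a_0^2\ge\frac{R\,d^{1/2^T}}{1024}.\tag{13}$$

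Step 3 now gives ratio at least $c\,d^{1/2^T}$.

*The bound $\rho_T/T^3$.* Let $r=\sqrt{\rho_T(d,\varepsilon)}$ and $L=10T/R$, and suppose $r\ge L$. Then $d\ge r^{2(T+1)}\ge400^{T+1}$. Define $u_g$ by (4), and put $v_g=\max\{r,\varepsilon u_g\}$.

The sequence $u_g$ increases and $v_0=r$. So for some $0\le j<T$, the first $T-j$ steps of (4) multiply by $r$, and the last $j$ steps square $\varepsilon u_g$. Since $r^2\le\rho_{T,j}$,

$$u_T=\varepsilon^{2^j-1}r^{2^j(T+1-j)}\le\sqrt d.$$

Let $\eta=\max\{r/\sqrt d,\varepsilon\}\le1/4$. For $0\le g\le T$, it follows that $v_g\le\eta\sqrt d$ and $1\le u_g/v_g\le1/\eta$. Set

$$m_0=2R\eta,\qquad m_g=\frac{m_0u_g}{4Tv_g}\ \ (1\le g\le T),\qquad a_g=\frac{v_g}L\ \ (0\le g\le T).$$

The first term of (6) is $4T/L$ and every other term is $1/L$, so the sum is at most $5T/L\le1/4$. Both $m_0$ and $\sum_{g\ge1}m_g$ are at most $R/2$. Also, $1\le a_g\le m_0\sqrt d/(20T)$ and $m_g\ge m_0/(4T)\ge5/\sqrt d$. Hence (12) holds. Finally,

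$$\sum_{g=0}^{T+1}a_g^{-2}\le\frac{(T+2)L^2}{r^2}\le\frac{300T^3}{R^2\rho_T(d,\varepsilon)},$$

and Step 3 gives ratio at least $c\rho_T(d,\varepsilon)/T^3$.

*The remaining cases.* If $\zeta<32$ or $r<L$, the corresponding factor is bounded by a constant depending on $R$. In that case, use a pool made entirely of blocks with $\alpha=0$. It has $\mathrm{OPT}\le2/(\lambda d)$, while every output has $\mathrm{VB}\ge1/(\lambda d)$. The bound then holds for small enough $c$.

Taking the pool that gives the larger of the two bounds proves the theorem. □

### A.3 Proof of Theorem 4.2

Use the pool built for the bound $d^{1/2^T}$. If $\zeta<32$, any union of $k/\bar d$ blocks satisfies the two bounds in (9), and the second inequality of the theorem is vacuous for large $C$.

**Step 1: Bounding the noise.** Fix $A$ with $|A|\ge3k/4\ge3d^3$, and write $\Theta=\lambda\theta_A=M_A+Z$. The matrix $Z$ is the average of the independent centered matrices $\bar\xi_iw_i^\top+w_i\xi_i^\top+\bar\xi_i\xi_i^\top$, whose three terms are uncorrelated. Hence

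$$\mathbb E\|Z\|^2=\frac{\sigma^2d/N+\sigma^2d+\sigma^4d^2/N}{|A|}\le\frac{\sigma^2}{d^2}.$$

For the test task, put $p=w+\bar\xi$, so that $\mathbb Epp^\top\preceq(2/d)I$. The margin, multiplied by $\lambda$, is

$$p^\top\Theta(w+\xi)=w^\top M_Aw+X+p^\top\Theta\xi,\qquad X=\bar\xi^\top M_Aw+p^\top Zw.$$

Since $\|M_A\|\le1$, we have $\mathbb EX^2\le2\sigma^2/(Nd)+4\sigma^2/d^2\le6\sigma^2/d^2$.

**Step 2: The good subset.** For $A=S^\circ$, (9) gives $w^\top M_Aw\ge1/(2d)$ and

$$\mathbb E(p^\top\Theta\xi)^2\le\frac{2\sigma^2}d\,\mathbb E\|\Theta\|^2\le\frac{C\sigma^2}{d^2}.$$

An error requires $|X+p^\top\Theta\xi|\ge1/(2d)$. By Markov's inequality applied to the square, this has probability at most $C\sigma^2$.

**Step 3: The selected subset.** Let $A=\hat A$ satisfy (10). By (11) and (13), $\nu:=\|M_A\|_{\rm op}\ge a_0/(36\sqrt d)$. Step 1 and $\mathbb E\,w^\top M_Aw=1/d$ give $\mathbb E|p^\top\Theta w|\le4/d$.

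Let $v$ be a top left singular vector of $\Theta$, and let $u>0$. A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$, and adding independent noise preserves this bound. Thus $\mathbb P(|v^\top p|<u/\sqrt d)\le u$. Also, $\mathbb P(\|Z\|>\nu/2)\le C/a_0^2$. Outside these two events, $\|\Theta^\top p\|\ge\nu u/(2\sqrt d)$.

Given $(\Theta,w,p)$, the scaled margin is Gaussian with mean $p^\top\Theta w$ and standard deviation $\sigma\|\Theta^\top p\|$. The conditional error probability is therefore at least $\frac12-|p^\top\Theta w|/(\sigma\|\Theta^\top p\|)$. Taking expectations,

$$\mathbb E\,\mathcal R(\theta_A)\ge\frac12-u-\frac C{a_0^2}-\frac{288}{\sigma a_0u}.$$

Choose $u=(\sigma a_0)^{-1/2}$, note that $a_0^{-2}\le u$, and apply (13). □

### A.4 Proof of Theorem 5.1

Let $S^*$ be an optimal $k$-subset, and put $\omega_*=\|\Phi(S^*)\|$. By (2), some guess lies in $[\omega_*,2\omega_*]$. For a guess $\omega$, write $Y_t=\omega y_t$.

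**Step 1: The schedule.** By (3) and (5), $y_0\ge K\sqrt d$. Hence $Y_0\ge B$ for every guess. Substituting in (5) gives $q_t=12\varepsilon/(K2^{j-t})$ for $t\le j$ and $q_t=6/(Ka^{T-t})$ for $t>j$. Therefore

$$\sum_{t\le j}q_t\le\frac{\varepsilon R}2,\qquad\sum_{t>j}q_t\le\frac R4,\qquad q_tY_t=6a\omega\ \ (t>j).\tag{14}$$

In particular, $x\in[0,1]^B$.

**Step 2: Every surviving guess has a controlled norm.** Fix a round $t$, and write $f(D)=\sum_{i\in D}f_i$ for $D\subseteq A_{t-1}$. Accuracy of the scores gives

$$\langle\Phi(D),\Phi(A_{t-1})\rangle\le f(D)\le\langle\Phi(D),\Phi(A_{t-1})\rangle+2\tau|D||A_{t-1}|.$$

The similarities $(w_i^\top w_l)^2$ are nonnegative. Together with Cauchy–Schwarz, (2) and $\tau\le1/d$, this yields

$$\|\Phi(D)\|^2\le f(D)\le3\|\Phi(D)\|\,\|\Phi(A_{t-1})\|.\tag{15}$$

Thus $\|\Phi(A_t)\|\le Y_t$ for $t\ge1$. The same holds for $t=0$ because $Y_0\ge B$. Since $x\le\mathbf 1_{A_T}+\sum_{t>j}q_t\mathbf 1_{A_t}$, (2) and (14) give

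$$\|\Phi(x)\|\le\big(K+6(T-j)\big)a\omega.\tag{16}$$

**Step 3: An exchange inequality.** Suppose $\omega\ge\omega_*$. Let $D_t=S^*\cap(A_{t-1}\setminus A_t)$ be the optimal samples lost in round $t$, and let $E_t=A_t\setminus S^*$. We claim that

$$|D_t|\le q_t|E_t|.\tag{17}$$

Assume $D_t\ne\varnothing$, and let $f_{\min}>0$ be the least $f_i$ on $A_{t-1}\setminus A_t$. By (15) and (2),

$$f(D_t)+f(S^*\cap A_t)\le3\omega Y_{t-1}=\tfrac12q_tY_t^2.$$

The prefix is maximal, so $f(A_t)>Y_t^2-f_{\min}\ge Y_t^2-f(D_t)$. Every kept sample has $f_i\le f_{\min}$, and so

$$f_{\min}|E_t|\ge f(A_t)-f(S^*\cap A_t)>Y_t^2-\tfrac12q_tY_t^2\ge\tfrac12Y_t^2.$$

On the other hand, $f_{\min}|D_t|\le f(D_t)\le\frac12q_tY_t^2$. Dividing proves (17).

**Step 4: Every guess $\omega\ge\omega_*$ survives.** By (14) and (17), each round leaves $|A_t|\ge k-B\sum_{l\le t}q_l\ge k/2$. Summing $x$ separately over $S^*$ and its complement gives

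$$\sum_ix_i\ge|S^*\cap A_T|+\sum_{t>j}q_t|E_t|\ge k-\sum_{t\le j}|D_t|.$$

The right side is an integer, and it is at least $(1-\varepsilon)k$ by (14) and (17). It is therefore at least $k'$.

**Step 5: Rounding.** By Step 4, the smallest surviving guess is at most $2\omega_*$. Scaling $x$ down preserves (16). Lemma A.2 and the bound $k'\le k\le\omega_*^2$ from (2) give

$$\mathbb E\|\Phi(\hat A)\|^2\le C(T-j)^2a^2\omega_*^2.$$

Finally, $a^2\le4\rho_{T,j}$ and $k'\ge3k/4$. Comparing the two terms of (1) for $\hat A$ and $S^*$ gives $\mathbb E\,\mathrm{VB}(\hat A)\le C(T-j)^2\rho_{T,j}\,\mathrm{OPT}$. □
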